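\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rd}{rd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vocab}{\mathcal{V}}

\title{Dictionary Lookup Bounds Follow from\\ Completing a Square and Rounding Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size a transformer needs to retrieve a value by its key depends on how the input is laid out.
Hampe, Strobl, Angluin, and Frank proved a separation for a vocabulary of $N$ tokens, with size measured as heads times dimension times precision.
One layer of size $O(\log N)$ suffices if each key shares a position with its value.
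If they occupy consecutive positions, one layer needs size at least $\frac13N\log N$ under a finite precision assumption, while two layers need only $O(\log N)$.
We give short, self-contained proofs of all three statements.
Both constructions follow from one polynomial identity and involve no approximation.
The lower bound counts rounded attention outputs by monotonicity, which replaces the numerical analysis of softmax used previously.
\end{abstract}

\section{Introduction}

Language models constantly retrieve information from their context.
Retrieval is also one of the few tasks for which the effect of a second attention layer can be proved, so it is worth knowing how little such a proof requires.

\paragraph{Expressivity and Size.}
We ask which tasks a transformer can perform for some choice of weights.
Following \citet{hampe}, we call $hdp$ its \emph{c-size}, for $h$ heads per layer, embedding dimension $d$, and $p$ bits per number.
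A family of transformers with polylogarithmic c-size is \emph{concise}.

\paragraph{Dictionary lookup.}
Given a list of key/value pairs and then one of the keys, the transformer must return that key's value.
A pair occupies either the \emph{same position} or two \emph{consecutive positions}.
The main result of \citet[Thms.~3.1, 5.1, 5.3]{hampe} is that a concise family needs only one layer in the first case and exactly two in the second.
They also give a matching non-concise 1-layer upper bound, which plays no part in this separation and which we do not revisit.

\paragraph{Our Contributions.}
\begin{itemize}
\item In \S\ref{sec:same} we prove the same position theorem, still in dimension $4$, with integer vectors.
The original proof is already short; what we remove is its trigonometric gap estimate and its need to approximate irrational numbers.

\item In \S\ref{sec:lower} we prove the lower bound, where the saving is greatest.
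The original proof invokes a protocol of \citet{sanford}, which rounds the logarithm of a softmax normalizer.
Its analysis bounds three error terms, using a Lipschitz estimate for the sigmoid and an inequality for the exponential.
We never approximate the normalizer and use it only to sort the inputs.

\item In \S\ref{sec:two} we prove the 2-layer theorem without the feedforward step or the masking coordinate of the original construction.
The dimension drops from $7$ to $6$.
\end{itemize}

\paragraph{Related work.}
Selecting $b=a$ by maximizing a positive multiple of $2ab-b^2$ is a standard device \citep{barcelo,transducers,cookbook}.
We choose the multiple so that the same two coordinates serve as query, key, and readout, with no constant coordinate.
Our 1-layer attention pattern is that of \citet{hampe}, and like them we base the 2-layer construction on induction heads \citep{elhage,bietti}.

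The hard inputs and the pigeonhole step in our lower bound come from \citet{sanford} and \citet{hampe}.
Summarizing some of the positions by a mean and a normalizer also appears in \citet{sanford}; see \citet{peng} for a related protocol.
Our addition is the double rounding and the monotone count.
Other short arguments concern different models.
\citet{bhattamishra} give intermediate values finite precision and lose an additive $\log N$ in $p$.
\citet{altabaa} count sums of value vectors when attention is uniform.
\citet{strassen,indexing} allow infinite precision but charge for the feedforward network.

\section{Preliminaries}

\subsection{Conventions}
We write $[n]=\{0,\ldots,n-1\}$ and take logarithms to base $2$.
The map $\rd(x)=\lfloor x+\frac12\rfloor$ acts on vectors coordinatewise.
It is nondecreasing and moves each coordinate by at most $\frac12$.

\subsection{Dictionary Lookup}
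Identify the vocabulary with $\vocab=\{1,\ldots,N\}$, where $N\ge2$.
An instance has pairs $(k_r,v_r)\in\vocab^2$ for $r\in[n]$, with distinct keys, and a target $k^*$ equal to some $k_r$.
Its answer is $v_r$.
One transformer must handle all $n\le N$.

\subsection{Transformer Models}

\paragraph{Input Embedding.}
In the same position case, a token embedding $\e$ turns the input into
\[
(\e(k_0),\e(v_0)),\ \ldots,\ (\e(k_{n-1}),\e(v_{n-1})),\ (\e(k^*),\mat0).
\]
In the consecutive positions case, positions $0,\ldots,2n$ hold $k_0,v_0,\ldots,k_{n-1},v_{n-1},k^*$.
Each is embedded in $\R^d$ as a token vector plus a position vector.

\paragraph{Attention.}
A head has query and key matrices $\mat W^Q,\mat W^K\in\R^{d_{\rm key}\times d}$ and a value matrix $\mat W^V\in\R^{d\times d}$.
On inputs $\mat x_0,\mat x_1,\ldots$, position $i$ gives position $j$ the score
\[
s_{ij}=(\mat W^Q\mat x_i)\cdot(\mat W^K\mat x_j)/\sqrt{d_{\rm key}}.
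\]
It outputs a weighted mean of the value vectors $\mat W^V\mat x_j$.
\emph{Softmax attention} uses weights proportional to $\exp(s_{ij})$.
\emph{Average hard attention} uses the uniform distribution on the positions of highest score.
A \emph{residual} adds $\mat x_i$ to the result.

\paragraph{Output Mapping.}
An unembedding matrix maps the final vector at the last position to one logit per token, and the largest logit gives the answer.

For the lower bound we allow more.
The embedding is any function of token and position, and queries, keys, and values are any functions of position and embedded vector.
The answer is any function of the embedding and the $h$ head outputs at the last position.
This includes residuals, layernorm, and feedforward layers of any size.

\subsection{The Precision of Transformers}
\label{sec:precision}
We take the $p$-bit numbers to be a fixed-point grid $G$ of $2^p$ equally spaced rationals, with arbitrary spacing and location.
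The \emph{$p$-bit rational precision assumption}, which \citet{hampe} take from \citet{sanford}, permits embeddings and head outputs to be rounded without affecting the answer.
Explicitly:
\begin{enumerate}
\item[(i)] Input embeddings, queries, keys, and values have coordinates in $G$. (We regard their rounding as part of these maps.)
\item[(ii)] The answer is unchanged if each coordinate of each head output is rounded up or down to $G$.
\end{enumerate}
The earlier proof uses (ii) in a stronger form: it accepts any real approximation of a head output to within one unit in the last place \citep[App.~A]{sanford}.

Any explicit constant depends on what $p$ counts.
We count all the bits representing a number, as in the definition of c-size.
The appendix of \citet{sanford} instead uses accuracy $2^{-p}$ and magnitudes up to $2^p$.
Under that convention, Theorem~\ref{thm:lower} applies with $2p+2$ in place of $p$, and their protocol likewise sends more than $3hdp$ bits.

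\section{Same Position: An Integer Family of 1-Layer Transformers}
\label{sec:same}

\paragraph{Representing Integers.}
For a positive integer $a$ and vectors $\mat x,\mat y\in\R^2$, put
\[
\e(a)=(a,a^2),\qquad \mat R(x_1,x_2)=(2x_2,-x_1),\qquad B(\mat x,\mat y)=(\mat R\mat x)\cdot\mat y.
\]
Completing the square gives
\begin{equation}
\label{eq:square}
B(\e(a),\e(b))=2a^2b-ab^2=a^3-a(a-b)^2.
\end{equation}
For fixed $a$, the maximum is the positive number $a^3$, attained only at $b=a$.

\begin{theorem}[{\citealp[Thm.~3.1]{hampe}}]
\label{thm:same}
In the same position case, a single average hard attention head of embedding dimension $4$ and precision $O(\log N)$ performs dictionary lookup on $N$ tokens.
Its c-size is $O(\log N)$, and it needs no position embedding, residual, layernorm, or feedforward layer.
\end{theorem}

\begin{proof}
Embed tokens by $\e$.
Take $d_{\rm key}=4$, $\mat W^Q(\mat x,\mat y)=(\mat R\mat x,\mat0)$, and $\mat W^K=\mat W^V=2\mat I_4$.
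The last position gives a position with key $k$ the score $B(\e(k^*),\e(k))$.
By \eqref{eq:square}, it attends to exactly two positions: itself and the pair $(k^*,v)$.
Its output is therefore $(2\e(k^*),\e(v))$.

Let the logit of token $b$ be the linear function $(\mat x,\mat y)\mapsto B(\mat y,\e(b))$.
By \eqref{eq:square} again, $v$ alone has the largest logit.
All matrix entries, vector coordinates, scores, and logits are integers of magnitude $O(N^3)$, so $3\log N+O(1)$ bits represent them exactly.
\end{proof}

For example, take the dictionary $(1,3),(3,4),(2,3),(4,2)$ and the target $3$.
The five scores are $15,27,24,24,27$, and the head outputs $(6,18,4,16)$.
The logits are $28,48,60,64$, so the answer is $4$.

\section{Consecutive Positions: One Layer Versus Two}

\subsection{Consecutive Positions: The 1-Layer Lower Bound}
\label{sec:lower}

We record a head's rounded outputs for all $N$ possible locations of the target key.
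Together, these records must determine every value in the dictionary, but each head can produce only a few of them.

\begin{theorem}[{\citealp[Thm.~5.1]{hampe}}]
\label{thm:lower}
Let a 1-layer transformer with $h$ softmax or average hard attention heads and embedding dimension $d$ perform dictionary lookup on $N$ tokens in the consecutive positions case.
Under the $p$-bit rational precision assumption, $hdp\ge\frac13N\log N$.
\end{theorem}

\begin{proof}
Put $L=2^p$.
Since $v_0$ can be the answer, distinct tokens have distinct embeddings at position $1$, and so $N\le L^d$.
Weighted means commute with affine maps, so we may measure value vectors and head outputs in units where $G=[L]$.

Fix the target $k^*=1$.
For each $j\in[N]$, fix an ordering of all $N$ keys with $k_j=1$.
Combining this ordering with a list of values $v\in\vocab^N$ gives an input whose answer is $v_j$.

\emph{Splitting a head.}
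Consider one head at the last position.
Its query is the same on all these inputs.
Hence the scores and value vectors at odd positions depend only on $v$, and those at even positions only on $j$.
Let $\mat a(v)$ and $\mat b_j$ be its outputs when attention is restricted to the odd and the even positions, respectively.
Both lie in $[0,L-1]^d$, and the full output is
\[
\mat y_j(v)=\lambda\,\mat a(v)+(1-\lambda)\,\mat b_j,
\]
where $\lambda\in[0,1]$ is the total attention weight on odd positions.

For each $j$, the weight $\lambda$ is a nondecreasing function of a quantity $Z(v)$ that does not depend on $j$.
For softmax, $\lambda=Z(v)/(Z(v)+W_j)$, where $Z(v)$ and $W_j$ sum the exponentiated scores at odd and even positions.
For average hard attention, let $Z(v)$ be the pair (highest score at an odd position, number of odd positions attaining it), ordered lexicographically.

\emph{Rounding twice.}
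Define the head's \emph{table} for $v$ to be the $N\times d$ array with rows
\[
\mat g_j(v)=\rd\bigl(\lambda\,\rd(\mat a(v))+(1-\lambda)\,\mat b_j\bigr)\in[L]^d,\qquad j\in[N].
\]
If $\lambda=1$, then $\mat g_j(v)=\rd(\mat y_j(v))$.
Otherwise, each coordinate of $\mat g_j(v)$ differs from that of $\mat y_j(v)$ by at most $\frac\lambda2+\frac12<1$.
In both cases $\mat g_j(v)$ is a rounding permitted by (ii).
So the $j$th rows of the $h$ tables determine $v_j$, and the $h$ tables determine $v$.

\emph{Counting tables.}
For one head, fix one of the $L^d$ possibilities for $\rd(\mat a(v))$, and sort the corresponding lists $v$ by $Z(v)$.
In each row, $\lambda$ is nondecreasing along this order and everything else in the formula is constant.
Each of the $Nd$ entries is therefore monotone and changes at most $L-1$ times.
Using Bernoulli's inequality $1+d(L-1)\le L^d$, the head has at most
\[
L^d\bigl(1+Nd(L-1)\bigr)\le NL^{2d}\le L^{3d}
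\]
different tables.
Thus $N^N\le L^{3hd}=2^{3hdp}$.
\end{proof}

The proof uses no bound on the scores or on $d_{\rm key}$, and it applies at every softmax temperature.

\subsection{Consecutive Positions: Two Layers of Attention Alone}
\label{sec:two}

We give the two positions of a pair parallel position vectors, the key's being twice as long.
Both positions then attend to the key.

\begin{theorem}[{cf.\ \citealp[Thm.~5.3]{hampe}}]
\label{thm:two}
In the consecutive positions case, two average hard attention layers with residuals and a position embedding perform dictionary lookup on $N$ tokens.
They use one head each, embedding dimension $6$, and precision $O(\log N)$, for c-size $O(\log N)$.
No layernorm or feedforward layer is needed.
\end{theorem}

\begin{proof}
Write vectors as $(\mat x,\mat y,\mat z)\in(\R^2)^3$, and embed token $t$ as $(\mat0,\e(t),\mat0)$.
Position $2r$ adds $(\mat0,\mat0,2\e(r+1))$, and position $2r+1$ adds $(\mat0,\mat0,\e(r+1))$.
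As in Theorem~\ref{thm:same}, a head can use $B$ on any one block as its score.

\emph{Layer 1.}
Use scores $B(\mat z_i,\mat z_j)$ and the value map $(\mat x,\mat y,\mat z)\mapsto(\mat y,\mat0,\mat0)$.
The maximum in \eqref{eq:square} is unique and positive, so positions $2r$ and $2r+1$ attend only to $2r$.
After the residual, the blocks $(\mat x,\mat y)$ at positions $2r$, $2r+1$ (for $r<n$), and $2n$ are
\[
(\e(k_r),\e(k_r)),\qquad(\e(k_r),\e(v_r)),\qquad(\e(k^*),\e(k^*)).
\]

\emph{Layer 2.}
Use scores $B(\mat x_i,\mat x_j)$ and the value map $(\mat x,\mat y,\mat z)\mapsto(\mat0,3(\mat y-\mat x),\mat0)$.
If $k_r=k^*$, the last position attends exactly to $2r$, $2r+1$, and $2n$.
The first and third have value vector zero, so the head outputs $(\mat0,\e(v_r)-\e(k^*),\mat0)$.
Adding the residual makes $\mat y=\e(v_r)$, and the logits $B(\mat y,\e(b))$ select $v_r$.

All matrix entries, vector coordinates, scores, and logits are multiples of $\frac12$ of magnitude $O(N^3)$, so $O(\log N)$ bits represent them exactly.
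\end{proof}

Adding a zero coordinate, and zero feedforward layers with residuals, gives the architecture in the original statement.

\section{Conclusion}

We have derived the separation between the two presentations of a dictionary from two elementary facts.
Identity \eqref{eq:square} performs every selection in both constructions, including the choice of the output token.
The constructions are exact, so they satisfy the precision assumption used in the lower bound.
That bound follows because, once the rounded mean over the value positions is fixed, each entry of a head's table is monotone in the normalizer.

\section*{AI Statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Other Number Formats}

The proofs above do not depend on this appendix.
It shows that the separation persists if the transformer need only be correct under one prescribed rounding rule, in any number format, including floating point.
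The analysis of \citet{sanford} does not cover this case.
We use the familiar method of clearing denominators and counting sign patterns, applied to attention by \citet{rajaraman}.

\begin{proposition}
Let $\rho\colon\R\to\R$ be nondecreasing and take at most $2^p$ values.
Suppose a 1-layer transformer with $h$ heads and embedding dimension $d$ performs dictionary lookup on $N$ tokens in the consecutive positions case when $\rho$ is applied to every coordinate of every head output.
Then $2hd(p+\log N)\ge N\log N$.
\end{proposition}

\begin{proof}
Use the inputs and notation of Theorem~\ref{thm:lower}, without rescaling.
Fix a head and a coordinate, so that $y_j(v)$, $a(v)$, and $b_j$ are scalars.
Only finitely many outputs $y_j(v)$ occur.
Choose at most $2^p-1$ thresholds, none equal to an output, such that comparing $y_j(v)$ with them determines $\rho(y_j(v))$.

For softmax, put $A(v)=Z(v)a(v)$.
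For each threshold $t$,
\[
y_j(v)>t\quad\Longleftrightarrow\quad A(v)+W_jb_j>t\,(Z(v)+W_j).
\]
So all $N$ rounded outputs are determined by the region containing $(A(v),Z(v))$ in an arrangement of $m\le N(2^p-1)$ lines in the plane.
There are at most $1+m(m+1)/2\le(N2^p)^2$ regions.
The same count holds for average hard attention, because softmax with the scores scaled by a large enough constant puts every output on the same side of every threshold.

The rounded outputs of all heads and coordinates determine $v$, so $N^N\le(N2^p)^{2hd}$.
\end{proof}

In this setting, therefore, $hdp\ge N/4$ for every $p\ge1$, and $hdp\ge\frac13N\log N$ whenever $p\ge2\log N$.

\end{document}
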